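\documentclass[10pt]{article}

\usepackage{fullpage,amsmath,amssymb}

\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\ex}[1]{\langle #1\rangle}
\newcommand{\head}[1]{\par\vspace{0.3cm}{\bf #1}\ }

\begin{document}

\title{The smoothness needed for a local characterization of the exponential distribution by consecutive maxima}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
The equidistribution condition for maxima of samples of sizes $n-1$ and $n$, with $n\ge2$ fixed, is studied when it holds only on a bounded interval $[0,T]$ of positive probability. If the density is infinitely differentiable near zero, it must equal $ce^{-\lambda x}$ on $[0,nT)$. No finite order of smoothness suffices, however large $T$ is. Without any smoothness assumption, a non-degenerate solution has the Taylor coefficients of $ce^{-\lambda x}$ up to order three, and three is best possible for every $n$.
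\end{abstract}

\section{Introduction}

Arnold and Villase\~nor \cite{AV13} introduced a way of characterizing the exponential distribution by computing all derivatives of the density at zero. It was extended to larger samples by Chakraborty and Yanev \cite{CY13,YC16}, and to other order statistics by Milo\v{s}evi\'c and Obradovi\'c \cite{MO16} and by Aleksi\'c et al.\ \cite{ADMO26}. All these papers assume an analytic density, and \cite{YC16} asks whether less will do. Their arguments use the distributional equation only near the origin. For consecutive maxima, we determine how much smoothness such local information requires.

Fix $n\ge2$. Let $X_1,\ldots,X_n$ be independent copies of a non-negative random variable $X$ with cumulative distribution function (cdf) $F$, and put $M_k=\max\{X_1,\ldots,X_k\}$. If $X$ is exponential, then for every $x$
\begin{equation}\label{id}
P\Big(M_{n-1}+\frac1nX_n\le x\Big)=P(M_n\le x).
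\end{equation}
Conversely, suppose that $X$ has a probability density function (pdf) $f$ which is analytic and positive at zero. It is shown in \cite{CY13} that (\ref{id}), for small $x$, gives
\begin{equation}\label{der}
f^{(k)}(0)=\Big(\frac{f'(0)}{f(0)}\Big)^{k-1}f'(0),\qquad k=1,2,\ldots,
\end{equation}
so that $f(x)=ce^{-\lambda x}$ near zero. What happens without analyticity is governed by the equation
\begin{equation}\label{char}
\kappa(s):=n^s\prod_{k=1}^{n-1}\frac{k}{k+s}=1 .
\end{equation}
We show in Lemma 1 that its roots with positive real part are $1$ and non-real pairs $s_j,\bar s_j$, whose real parts $\sigma_j$ satisfy
\[
3<\sigma_1<4,\qquad \sigma_1<\sigma_2<\cdots,\qquad \sigma_j\to\infty .
\]
For instance, $s_1\approx3.55+10.75i$ when $n=2$. Each pair produces non-exponential solutions.

\head{Theorem 1} Let $T>0$ and $j\ge1$. For every complex $A\ne0$ of sufficiently small modulus there is a positive, strictly decreasing pdf $f$ on $[0,\infty)$ such that (\ref{id}) holds for $0\le x\le T$ and
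\[
f(x)=e^{-x}+\re(Ax^{s_j})+O(x^{\sigma_j+1}),\qquad x\downarrow0 .
\]
This pdf belongs to $C^\infty(0,\infty)$, and to $C^r[0,\infty)$ for every integer $0\le r<\sigma_j$.

\vspace{0.3cm}The next theorem, which has no regularity assumption, says that these oscillations are the only obstruction.

\head{Theorem 2} Let $X\ge0$ and $P(0<X<T)>0$, and let (\ref{id}) hold for $0\le x\le T$. Then $X$ has a continuous pdf $f$ on some interval $[0,\delta]$. Moreover, for some $c>0$ and real $\lambda$, one of the following holds:

(a) $F(x)=c\int_0^xe^{-\lambda y}\,dy$ for $0\le x<nT$;

(b) $f(x)=ce^{-\lambda x}+\re(Ax^{s_j})+o(x^{\sigma_j})$ as $x\downarrow0$, for some $j\ge1$ and $A\ne0$.

\vspace{0.3cm}Every cdf of the form (a) satisfies (\ref{id}) on $[0,T]$, so (a) cannot be strengthened.

\head{Corollary} Under the assumptions of Theorem 2:

(i) If $f$ is $C^\infty$ on some interval $[0,\delta]$, then (a) holds. For every $n$, $T$ and finite $r$, this is false with $C^r$ in place of $C^\infty$.

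(ii) The pdf has a Taylor expansion of order three at zero, whose coefficients obey (\ref{der}) for $k\le3$. For every $n$ and $T$, it may fail to have an expansion of order four.

\vspace{0.3cm}Letting $T\to\infty$ in (i) shows that the theorem of \cite{CY13} remains true with ``infinitely differentiable'' in place of ``analytic''. It also follows that no argument using (\ref{id}) only on a fixed bounded interval can reach $C^r$. Our last example shows that, for continuous densities, no interval can be left out of (\ref{id}).

\head{Theorem 3} For every non-empty open interval $I\subset(0,\infty)$ there is a non-exponential continuous pdf on $[0,\infty)$ for which (\ref{id}) holds at all $x\notin I$.

\vspace{0.3cm}We do not claim that any of these examples satisfies (\ref{id}) on the whole half-line.

Huang \cite{H74} observed that a single identity for exponential order statistics need not characterize the distribution. Oscillating terms attached to the roots of a characteristic equation are familiar from Linnik's theory of identically distributed linear forms; see \cite{KLR73}. The main step in Theorem 2 is to exclude a difference $f(x)-ce^{-\lambda x}$ that vanishes to infinite order without being zero (Lemma 5). This is an analogue of Henry's theorem on small solutions of delay equations \cite{H70,V86}, and we prove it by weighted $L^2$ estimates in the manner of Agmon and Nirenberg \cite{AN63}. Lemma 2 and Theorem 3 use comparison and monotone iteration, which are standard tools for nonlinear convolution equations (cf.\ \cite{BO89}).

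\section{Preliminaries}

Throughout, $m=n-1$, $u*v(x)=\int_0^xu(x-y)v(y)\,dy$, and $C$ denotes positive constants that may change from line to line. We begin with the roots of (\ref{char}).

\head{Lemma 1} (i) The roots of (\ref{char}) with $\re s>0$ are simple. They are $1$ and non-real pairs $s_j,\bar s_j$, $j\ge1$, whose real parts $\sigma_j>1$ increase strictly to infinity.

(ii) $3<\sigma_1<4$.

(iii) If $\alpha_0,\alpha_1,\alpha_2$ are non-negative integers with sum at least 2, then $\kappa(\alpha_0+\alpha_1s_j+\alpha_2\bar s_j)\ne1$.

\head{Proof.} (i) Write $\kappa=e^\Lambda$, where $\Lambda(s)=s\log n-\sum_{k=1}^m\log(1+s/k)$. On $[0,\infty)$ the function $\Lambda$ is strictly convex, and it vanishes at 0 and 1. For $s=\sigma+iy$,
\begin{equation}\label{rel}
\re\Lambda(s)=\Lambda(\sigma)-\sum_{k=1}^m\ell(k),\qquad \ell(t):=\frac12\log\Big(1+\frac{y^2}{(\sigma+t)^2}\Big).
\end{equation}
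This decreases strictly to $-\infty$ in $|y|$. Hence 1 is the only root with $0<\sigma\le1$. In the quadrant $\sigma\ge1$, $y\ge0$ we have
\[
\re\Lambda'(s)\ge\log n-\sum_{k=1}^m\frac1{k+1}>0,\qquad \im\Lambda'(s)\ge0 .
\]
So $\re\Lambda$ increases strictly in $\sigma$, while $\im\Lambda$ is non-decreasing in $\sigma$ and increases strictly in $y$. The set $\re\Lambda=0$ in this quadrant is therefore the graph of a continuous function $y(\sigma)$ increasing from 0 to $\infty$. The function $\vartheta(\sigma):=\im\Lambda(\sigma+iy(\sigma))$ also increases strictly from 0 to $\infty$. The root $s_j$ is given by $\vartheta(\sigma_j)=2\pi j$. All the roots are simple because $\Lambda'\ne0$.

(ii) Here we display the dependence on $n$. By Gauss's product formula, $\Lambda_n(s)\to\Lambda_\infty(s):=\log\Gamma(1+s)$. Also $\Lambda_1=0$ and
\[
\Lambda_{n+1}(s)-\Lambda_n(s)=s\log(1+1/n)-\log(1+s/n).
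\]
Let $\sigma\in\{3,4\}$ and $y>0$. The imaginary part of this increment exceeds $y/(n+1)-y/(n+\sigma)>0$. Its real part has the sign of
\[
n^2(1+1/n)^{2\sigma}-(n+\sigma)^2-y^2=\sum_{k=2}^{2\sigma}\binom{2\sigma}{k}n^{2-k}-\sigma^2-y^2,
\]
which decreases in $n$. Thus $\im\Lambda_n(s)$ increases in $n$, and once $|\kappa_n(s)|\le1$ for some $n\ge2$, the modulus decreases from then on. A range $n_1\le n\le n_2$ can therefore be checked at its ends. Direct evaluation gives, to three decimals,
\[
\begin{array}{cc|c|cc}
n_1&n_2&s&|\kappa_{n_1}|&\im\Lambda_{n_2}\\ \hline
2&3&3+7i&0.992&5.688\\
4&6&3+5.4i&0.962&5.935\\
7&11&3+4.8i&0.919&5.969\\
12&\infty&3+4.3i&0.986&6.177
\end{array}
\qquad\quad
\begin{array}{cc|c|cc}
n_1&n_2&s&|\kappa_{n_2}|&\im\Lambda_{n_1}\\ \hline
2&2&4+12i&1.231&7.142\\
3&4&4+8i&1.532&6.849\\
5&\infty&4+5.8i&1.108&6.388
\end{array}
\]
For each $n$, the left table supplies $y>y(3)$ with $\im\Lambda(3+iy)<2\pi$, and the right table supplies $y<y(4)$ with $\im\Lambda(4+iy)>2\pi$. Hence $\vartheta(3)<2\pi<\vartheta(4)$.

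(iii) Let $s=\sigma+iy$ with $\sigma\ge3$ and $\re\Lambda(s)=0$. We claim that the derivative $R$ of $t\mapsto\re\Lambda(ts)$ at $t=1$ is positive. Put $L=\sum_{k=1}^m\ell(k)=\Lambda(\sigma)$. Strict convexity of $\Lambda$ gives $\Lambda'(\sigma)>L/(\sigma-1)$, and convexity of $\ell$ gives $\ell'(k)\ge\ell(k)-\ell(k-1)$. By (\ref{rel}),
\[
R=\sigma\Lambda'(\sigma)+\sum_{k=1}^mk\ell'(k)>\frac{L}{\sigma-1}+n\ell(m)-\ell(0).
\]
Concavity of the logarithm gives $\ell(k)\ge\ell(0)\sigma^2/(\sigma+k)^2$. Moreover,
\[
\sum_{k=1}^m\frac1{(\sigma+k)^2}\ge\frac{m}{(\sigma+1)(\sigma+n)},\qquad n\sigma^2\ge(\sigma+1)(\sigma+m).
\]
Therefore $L/(\sigma-1)\ge\ell(0)m/(\sigma+n)$ and $n\ell(m)\ge\ell(0)(\sigma+1)/(\sigma+n)$. These two bounds add up to $\ell(0)$, so $R>0$.

Thus $t\mapsto\re\Lambda(ts_j)$ has positive derivative at each of its zeros in $[1,\infty)$, and hence is positive for $t>1$. Put $N=\alpha_1+\alpha_2$. If $N\ge1$, then
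\[
\re\Lambda(\alpha_0+\alpha_1s_j+\alpha_2\bar s_j)\ge\re\Lambda(\alpha_0+Ns_j)\ge\re\Lambda(Ns_j)\ge0,
\]
and one of the last two inequalities is strict because $\alpha_0+N\ge2$. If $N=0$, then $\Lambda(\alpha_0)>0$. \hfill$\Box$

\vspace{0.3cm}For a non-decreasing right-continuous function $U$ vanishing on $(-\infty,0)$, define
\[
SU(x):=\int_{[0,x]}U^m(x-y)\,dU(ny)=\int_{[0,x]}U(n(x-y))\,dU^m(y).
\]
Then (\ref{id}) reads $SF(x)=F^n(x)$. We have $S(aU)=a^nSU$. Since convolution is commutative and preserves order in each factor, $U\le V$ on $[0,nx]$ implies $SU(x)\le SV(x)$. The functions
\[
E_{c,\lambda}(x):=c\int_0^xe^{-\lambda y}\,dy\qquad(x\ge0,\ c>0,\ \lambda\in\mathbb R)
\]
satisfy $SE=E^n$. This follows from the exponential case for $\lambda>0$, and then by analyticity in $\lambda$.

\head{Lemma 2} Under the assumptions of Theorem 2, $F(x)=cx+O(x^2)$ as $x\downarrow0$, with $0<c<\infty$.

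\head{Proof.} Put $c=\limsup_{x\downarrow0}F(x)/x\in[0,\infty]$. We prove (i) an upper bound and (ii) a lower bound, and then (iii) combine them.

(i) For $a>0$ define $\lambda(a)$ by $E_{a,\lambda(a)}(T)=1$. Let $a>c$ and $E=E_{a,\lambda(a)}$. We claim that $F\le E$ on $[0,T]$. Suppose that $\mu:=\sup_{(0,nT]}F/E>1$. The ratio $F/E$ is upper semicontinuous, less than 1 near zero, and at most 1 on $[T,nT]$. So it equals $\mu$ at some $x\in(0,T)$. As $F<\mu E$ near zero,
\[
F^n(x)=SF(x)\le\mu\int_0^xF^m(x-y)\,dE(ny)<\mu^nSE(x)=F^n(x),
\]
a contradiction.

(ii) Let $\lambda>0$ with $\lambda F(T)<c$, and let $G(x)=1-e^{-\lambda x}$. We claim that $F\ge F(T)G$ on $(0,T]$. Choose $\eta\in(0,1/2)$ with $a:=(1+\eta)\lambda F(T)<c$.

First, for every $L>1$ there are arbitrarily small $b>0$ such that
\begin{equation}\label{window}
F(x)\ge ax,\qquad b\le x\le Lb .
\end{equation}
If $c=\infty$, take $b$ with $F(b)\ge aLb$. Otherwise take $x_i\downarrow0$ with $F(x_i)/x_i\to c$, and put $\varphi_i(u)=F(ux_i)/x_i$. Then $\varphi_i(u)\le(c+o(1))u$ on $[0,n]$, and $F^n(x_i)=SF(x_i)$ gives
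\[
c^n+o(1)\le(c+o(1))\,n\int_0^1\varphi_i^m(u)\,du .
\]
Hence $\varphi_i^m(u)\to(cu)^m$ in $L^1[0,1]$. By monotonicity, the convergence is uniform on $[1/(2L),1/2]$. So $b=x_i/(2L)$ satisfies (\ref{window}) for large $i$.

Next, let $Q(x)=G(x+\eta b)$ for $x\ge b$ and $Q(x)=0$ for $x<b$. Let $Y$ and $M$ be independent with cdf's $G$ and $G^m$. Put $b'=(1+\eta)b$ and $z=x+\eta b(1+1/n)$, where $2b\le x\le T$. Then
\[
SQ(x)=P\big(\max\{M,b'\}+\max\{Y,b'\}/n\le z\big).
\]
If $M+Y/n\le z$ but the last event fails, then either $Y<b'$ and $z-b'/n<M\le z$, or $M<b'$ and $z-b'<Y/n\le z$. These two events have probability $O(b^2x^{m-1})$. Consequently,
\[
SQ(x)\ge G^n(z)-Cb^2x^{m-1}\ge Q^n(x)+C^{-1}bx^m-Cb^2x^{m-1},
\]
with $C$ independent of $b$ and $x$. So there is $L\ge2$, independent of $b$, such that $\inf_{[Lb,T]}SQ/Q^n>1$.

Take $b<T/L$ satisfying (\ref{window}), and put $\mu=\inf_{[b,nT]}F/Q>0$. On $[Lb,T]$ we have $F^n=SF\ge\mu^nSQ$, so the infimum of $F/Q$ over this interval exceeds $\mu$. On $[b,Lb]$ we have $F(x)\ge ax\ge F(T)\lambda(x+\eta b)\ge F(T)Q(x)$, and on $[T,nT]$ clearly $F\ge F(T)Q$. Hence $\mu\ge F(T)$, and $F\ge F(T)G$ on $[b,T]$. Letting $b\to0$ proves the claim.

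(iii) If $c=0$, let $a\downarrow0$ in (i). Then $\lambda(a)\to-\infty$, and we get $F=0$ on $[0,T)$. If $c=\infty$, letting $\lambda\to\infty$ in (ii) gives $F=F(T)$ on $(0,T]$. Both contradict $P(0<X<T)>0$. So $0<c<\infty$, and passing to the limit in (i) and (ii) yields $E_{c,c/F(T)}\le F\le E_{c,\lambda(c)}$ on $[0,T]$. \hfill$\Box$

\head{Lemma 3} Let (\ref{id}) hold on $[0,T]$ and let $F(x)=x+O(x^2)$. Then, near zero, $F$ has a continuous derivative $f(x)=1+O(x^{1/2})$, and
\begin{equation}\label{dens}
f(x)F^m(x)=\int_0^x(F^m)'(x-y)f(ny)\,dy .
\end{equation}

\head{Proof.} Let $0<2b^{2/3}<\delta\le\min\{T,1\}$. The constants below do not depend on $b$, $\delta$ or $x$. Put
\[
D(x)=\frac{F(x)-F(x-b)}{b}-1,\qquad w(x)=\max\{x,b^{2/3}\}^{1/2},\qquad \Omega=\sup_{b\le x\le\delta}\frac{|D(x)|}{w(x)}<\infty .
\]
The hypothesis on $F$ gives $D=O(1)$ on $[0,b)$, and $D(x)=O(x^2/b)=O(w(x))$ on $[b,2b^{2/3}]$.

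Now fix $x\in[2b^{2/3},\delta]$, so that $b\le x^{3/2}$. For $0\le z\le x$,
\[
P_k(z):=\sum_{i=0}^{k-1}F^i(z)F^{k-1-i}(z-b)=kz^{k-1}+O(x^{k-1/2}).
\]
Let $\nu$ be the law of $x-X/n$, restricted to $[0,x]$. Subtracting (\ref{id}) at $x-b$ from (\ref{id}) at $x$, we obtain
\begin{equation}\label{diff}
P_n(x)(1+D(x))=\int P_m(z)(1+D(z))\,d\nu(z).
\end{equation}
The $\nu$-mass of any subinterval of $[0,x]$ is $n$ times its length, up to $O(x^2)$. Hence, for non-decreasing $\psi\ge0$,
\begin{equation}\label{psi}
\int P_m\psi\,d\nu=n\int_0^xmz^{m-1}\psi(z)\,dz+O\big(x^{m+1/2}\psi(x)\big).
\end{equation}
Using (\ref{psi}) with $\psi=1$, and $\nu[0,b)=O(x^{3/2})$, we reduce (\ref{diff}) to
\[
P_n(x)D(x)=\int_{[b,x]}P_mD\,d\nu+O(x^{m+1/2}).
\]
Since $w(z)\le w(x)/\sqrt2$ for $z\le x/2$, formula (\ref{psi}) with $\psi=w$ now gives
\[
|D(x)|/w(x)\le(\theta+C\delta^{1/2})\,\Omega+C,\qquad \theta:=1-2^{-m}(1-2^{-1/2})<1 .
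\]
For a small fixed $\delta$ it follows that $\Omega$ is bounded uniformly in $b$. Thus $F$ is Lipschitz on $[0,\delta]$, and $F'(x)=1+O(x^{1/2})$ almost everywhere. The convolution of two bounded densities is continuous, so $F^n=SF$ is continuously differentiable on $[0,\delta/n]$. Hence $F'$ is continuous on $(0,\delta/n]$ and tends to 1 at zero. Differentiating $F^n=SF$ gives (\ref{dens}). \hfill$\Box$

\vspace{0.3cm}The next two lemmas compare (\ref{dens}) with its linearization at the origin. Put
\[
Kg(x):=m\int_0^1(1-u)^{m-1}g(nux)\,du,\qquad \tilde g(x):=|g(x)|+\int_0^1|g(ux)|\,du .
\]
The beta integral shows that $K$ multiplies $x^s$ by $\kappa(s)$.

\head{Lemma 4} In the setting of Lemma 3, let $\lambda$ be real and $g(x)=f(x)-e^{-\lambda x}$. Then, for small $x>0$,
\begin{equation}\label{lin}
|g(x)-Kg(x)|\le Cx^{1/2}\tilde g(x).
\end{equation}

\head{Proof.} Let $E=E_{1,\lambda}$. Since $(E^k)'+k\lambda E^k=kE^{k-1}$, the Laplace transform of $(E^m)'$ is $m!/\prod_{k=1}^m(p+k\lambda)$. Multiplying it by $\prod_{k=1}^m(1+k\lambda/p)$, we find a polynomial $\pi_0$ such that
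\begin{equation}\label{res}
mx^{m-1}=(E^m)'(x)+\pi_0*(E^m)'(x).
\end{equation}
Put $H=F^m-E^m$ and $V=(E^m)'*g(n\,\cdot)$. Subtracting (\ref{dens}) for $E$ from (\ref{dens}) for $F$ gives
\[
V(x)=g(x)E^m(x)+\int_0^xH'(x-y)\,[f(x)-f(ny)]\,dy .
\]
The bracket is $O(x^{1/2})$. From $H'=mF^{m-1}g+m(F^{m-1}-E^{m-1})E'$ we get $\int_0^x|H'|\le Cx^{m-1}\int_0^x|g|$. Therefore
\[
V(x)=x^mg(x)+O\big(x^{m+1/2}\tilde g(x)\big).
\]
By (\ref{res}), $x^mKg=V+\pi_0*V$. Finally, $|\pi_0*V(x)|\le C\int_0^xz^m\tilde g(z)\,dz\le Cx^{m+1}\tilde g(x)$. \hfill$\Box$

\head{Lemma 5} Let $g$ be real and continuous on a right neighborhood of zero and satisfy (\ref{lin}), and let $g(x)=O(x^\beta)$ with $\beta>0$. Then either $g$ vanishes near zero, or
\[
g(x)=\re(Ax^s)+O(x^{\re s+\varepsilon}),
\]
where $\varepsilon>0$, $s$ is a root of (\ref{char}) with $\re s\ge\beta$, and $\re(Ax^s)$ is not identically zero.

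\head{Proof.} Fix a small $\delta\le1/n$. Let $v=g$ on $(0,n\delta]$ and $v=0$ on $(n\delta,\infty)$, and put $h=v-Kv$. Define
\[
\|u\|_\tau^2=\int_0^\infty|u(x)|^2x^{-2\tau-1}\,dx,\qquad \hat u(s)=\int_0^\infty u(x)x^{-s-1}\,dx .
\]
Plancherel's formula reads $\int|\hat u(\tau+iy)|^2dy=2\pi\|u\|_\tau^2$. The norm $\|v\|_\tau$ is non-decreasing in $\tau$, and Minkowski's inequality gives $\|\tilde v\|_\tau\le3\|v\|_\tau$ for $\tau\ge-1/2$. The function $h$ is bounded and equals $g-Kg$ on $(0,\delta]$. So (\ref{lin}) implies
\begin{equation}\label{gain}
\|h\|_\tau\le C\|v\|_{\tau-1/2}+C\tau^{-1/2}\delta^{-\tau},\qquad\tau>0,
\end{equation}
with $C$ independent of $\tau$. Let $\sigma=\sup\{\tau:\|v\|_\tau<\infty\}\ge\beta$. Then $\hat v$ is analytic for $\re s<\sigma$, and $\hat h$ is analytic for $0<\re s<\sigma+1/2$ and bounded on closed substrips. In the common strip, $\widehat{Kv}=\kappa\hat v$ and $(1-\kappa)\hat v=\hat h$. There are two cases.

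(i) Let $\sigma<\infty$. Choose $0<\tau_1<\sigma<\tau_2<\tau_1+1/2$ so that every root of (\ref{char}) in $\tau_1\le\re s\le\tau_2$ has real part $\sigma$. In this strip $\kappa(s)=O(1/|s|)$. Hence $\kappa\hat h/(1-\kappa)$ is integrable on both boundary lines, by the Cauchy--Schwarz inequality, and tends to zero uniformly as $|\im s|\to\infty$. The function $Kv$ is continuous. Inverting its transform and moving the line of integration to $\re s=\tau_2$, we obtain
\[
Kv(x)=\frac1{2\pi i}\int_{\re s=\tau_1}\frac{\kappa(s)\hat h(s)}{1-\kappa(s)}\,x^s\,ds=R(x)+O(x^{\tau_2}).
\]
By Lemma 1(i), the contribution $R(x)$ of the residues is either zero or $\re(Ax^s)$ for a root $s$ with $\re s=\sigma$.

The Cauchy--Schwarz inequality also gives $\int_0^1|v(ux)|\,du\le x^{\tau_1}\|v\|_{\tau_1}$. Thus (\ref{lin}) yields first $g=O(x^{\tau_1})$ and then $g-Kg=O(x^{\tau_2})$. So $g=R+O(x^{\tau_2})$. The definition of $\sigma$ excludes $R\equiv0$.

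(ii) Let $\sigma=\infty$. We must divide by $1-\kappa$ in spite of its zeros. Put $\rho=1/(12n)$. As $\re s\to\infty$,
\[
\kappa(s+z_1)/\kappa(s+z_2)\to n^{z_1-z_2}
\]
uniformly in $\im s$, $|z_1|=\rho$ and $|z_2|=2\rho$. The limit is bounded away from 1, because $\rho\le|z_1-z_2|\le3\rho<1/\log n$. So $\kappa(s+z_1)$ and $\kappa(s+z_2)$ cannot both be close to 1. Hence there are $\eta>0$ and $\tau_0\ge1$ such that, if $\re s\ge\tau_0$, then $|1-\kappa|\ge\eta$ on the whole of one of the two circles with center $s$ and radii $\rho$ and $2\rho$. The maximum principle for $\hat v$ and the mean value inequality for $|\hat h|^2$ give
\[
|\hat v(s)|^2\le\eta^{-2}\max_{|z|\le2\rho}|\hat h(s+z)|^2\le C\iint_{p^2+q^2\le9\rho^2}|\hat h(s+p+iq)|^2\,dp\,dq .
\]
Integrate over the line $\re s=\tau\ge\tau_0$ and use (\ref{gain}). This gives
\[
\|v\|_\tau\le C\sup_{|t-\tau|\le1/4}\|h\|_t\le C\|v\|_{\tau-1/4}+C\delta^{-\tau},
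\]
with $C$ independent of $\tau$. By iteration, $\|v\|_\tau\le C_1^\tau$ for some constant $C_1$ and all large $\tau$. Letting $\tau\to\infty$ shows that $v=0$ on $(0,1/C_1)$. \hfill$\Box$

\vspace{0.3cm}The last lemma turns each root $s_j$ into exact solutions of the nonlinear equation.

\head{Lemma 6} Let $s=s_j$. There is an entire function
\[
\Psi(z_0,z_1,z_2)=1-z_0+\tfrac12(z_1+z_2)+\mbox{terms of higher degree},\qquad \Psi(z_0,0,0)=e^{-z_0},
\]
with the following property. For every complex $A$, the function $f_A(x)=\Psi(x,Ax^s,\bar Ax^{\bar s})$ is real, and (\ref{dens}) holds for all $x>0$ with $f=f_A$ and $F(x)=\int_0^xf_A$.

\head{Proof.} For a multi-index $\alpha=(\alpha_0,\alpha_1,\alpha_2)$ write $|\alpha|=\alpha_0+\alpha_1+\alpha_2$ and $\ex\alpha=\alpha_0+\alpha_1s+\alpha_2\bar s$. Then $|\alpha|\le\re\ex\alpha\le|\ex\alpha|\le|s||\alpha|$. We look for $\Psi=\sum a_\alpha z^\alpha$ and define $b_\beta$ by
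\[
\sum_\beta b_\beta z^\beta=\Big(\sum_\alpha\frac{a_\alpha z^\alpha}{1+\ex\alpha}\Big)^m .
\]
At $z=(x,Ax^s,\bar Ax^{\bar s})$ this series equals $x^{-m}F^m(x)$. With $\mathrm B$ the beta function, put
\[
W_{\alpha\beta}=n^{\ex\alpha}(m+\ex\beta)\,\mathrm B(1+\ex\alpha,m+\ex\beta).
\]
Termwise integration shows that (\ref{dens}) holds if $\Psi$ is entire and $\sum_{\alpha+\beta=\gamma}(W_{\alpha\beta}-1)a_\alpha b_\beta=0$ for every $\gamma$. Since $W_{0\gamma}=1$, $W_{\gamma0}=\kappa(\ex\gamma)$ and $b_0=1$, this condition is
\begin{equation}\label{rec}
\big(\kappa(\ex\gamma)-1\big)a_\gamma=\sum_{\alpha+\beta=\gamma,\ \alpha,\beta\ne0}(1-W_{\alpha\beta})a_\alpha b_\beta .
\end{equation}
For $|\gamma|\le1$ both sides vanish, and we choose $a_\gamma$ as in the statement. By Lemma 1(iii), (\ref{rec}) then determines all other coefficients. This uniqueness implies that exchanging $\alpha_1$ and $\alpha_2$ conjugates $a_\alpha$, so $f_A$ is real. It also implies $\Psi(z_0,0,0)=e^{-z_0}$, because $e^{-x}$ solves (\ref{dens}).

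It remains to prove convergence. In (\ref{rec}) put $d=|\gamma|\ge2$, $p=\re\ex\alpha\ge1$ and $q=\re\ex\beta\ge1$. By (\ref{char}) for large $d$, and by Lemma 1(iii) for the finitely many remaining $\gamma$,
\[
|\kappa(\ex\gamma)-1|\ge C^{-1}n^{p+q}d^{-m}.
\]
Since $d\le p+q\le2pq$,
\[
|1-W_{\alpha\beta}|\le1+Cn^pq\,\mathrm B(1+p,m+1)\le Cn^pq\,p^{-m-1}\le Cn^pq^{m+2}d^{-m-1}.
\]
Also $q^{m+2}n^{-q}\le C(2/3)^{|\beta|}$. Hence $d\,|a_\gamma|\le C\sum|a_\alpha||b_\beta|(2/3)^{|\beta|}$, with the same range of summation as in (\ref{rec}). For $\phi_N(t)=\sum_{|\alpha|\le N}|a_\alpha|t^{|\alpha|}$ and $t\ge0$ this gives
\begin{equation}\label{maj}
\phi_{N+1}(t)-1\le t\phi_{N+1}'(t)\le2t+C\big(\phi_N(t)-1\big)\big(\phi_N^m(2t/3)-1\big).
\end{equation}
By induction, $\phi_N(t)\le1+3t$ on an interval $[0,t_0]$ independent of $N$. So the power series $\phi=\lim\phi_N$ has a radius of convergence $t_1>0$. By (\ref{maj}) again,
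\[
(\log\phi_{N+1})'(t)\le2+C\big(\phi^m(2t/3)-1\big)/t .
\]
The right-hand side is independent of $N$ and locally bounded on $[0,3t_1/2)$. Thus $t_1\ge3t_1/2$, that is, $t_1=\infty$. \hfill$\Box$

\section{Proofs of the theorems}

{\bf Proof of Theorem 1.} Take $f_A$ from Lemma 6. The difference $g_A(x)=f_A(x)-e^{-x}$ is the sum of the terms $a_\alpha A^{\alpha_1}\bar A^{\alpha_2}x^{\ex\alpha}$ with $\alpha_1+\alpha_2\ge1$. Two of them add up to $\re(Ax^{s_j})$, and all others have $\re\ex\alpha\ge\sigma_j+1$. Since $\Psi$ is entire, the series can be differentiated termwise. So $g_A\in C^\infty(0,\infty)$ and $g_A\in C^r[0,\infty)$ for $r<\sigma_j$. Moreover, $g_A$ and $g_A'$ tend to zero uniformly on $[0,nT+1]$ as $A\to0$.

Let $\chi$ be a smooth function equal to 1 on $[0,nT]$ and to 0 on $[nT+1,\infty)$. Let $\psi$ be a smooth function with support in $(nT,nT+1)$ and integral 1. Put
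\[
f(x)=e^{-x}+\chi(x)g_A(x)-\psi(x)\int_0^\infty\chi(y)g_A(y)\,dy .
\]
Then $\int_0^\infty f=1$, and $f>0>f'$ when $|A|$ is small. As $f=f_A$ on $[0,nT]$, equation (\ref{dens}) holds for $0<x\le T$. Integrating it gives (\ref{id}) on $[0,T]$. \hfill$\Box$

\head{Proof of Theorem 2.} Let $c$ be as in Lemma 2. Replacing $X$ by $cX$ and $T$ by $cT$, we may assume $c=1$. Lemma 3 provides a continuous pdf $f(x)=1+O(x^{1/2})$ near zero.

Apply Lemmas 4 and 5 to $g=f-1$, with $\beta=1/2$. By Lemma 1(i), every possible outcome gives $f(x)=1-\lambda x+O(x^\beta)$ for some real $\lambda$ and a new $\beta\in(1,2]$. Now apply the same lemmas to $g(x)=f(x)-e^{-\lambda x}=O(x^\beta)$. This time the root $s=1$ cannot occur. So either (b) holds, or $F$ coincides with $E=E_{1,\lambda}$ near zero.

In the latter case, suppose that $F=E$ on $[0,a)$, where $0<a\le T$. For $x<a$,
\[
0=SF(x)-SE(x)=\int_0^x(E^m)'(x-y)\,[F(ny)-E(ny)]\,dy .
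\]
By (\ref{res}), the same holds with $(x-y)^{m-1}$ in place of $(E^m)'(x-y)$. Differentiating $m$ times gives $F=E$ almost everywhere on $[0,na)$, and hence everywhere on it by right-continuity. Finitely many repetitions, the last one with $a=T$, prove (a). \hfill$\Box$

\head{Proof of the Corollary.} In case (b), $f$ has the same Taylor expansion as $ce^{-\lambda x}$ to every order $r<\sigma_j$. The function $x^{-\sigma_j}(f(x)-ce^{-\lambda x})$ is bounded and has no limit at zero, since $s_j$ is not real. A Taylor expansion of order $r\ge\sigma_j$ would force this bounded function to have a limit, so none exists. Therefore a $C^\infty$ density falls under (a), and an expansion of order three always exists because $\sigma_1>3$. The negative statements follow from Theorem 1, taking $\sigma_j>r$ for (i) and $j=1$ for (ii). \hfill$\Box$

\head{Proof of Theorem 3.} We may assume that $I=(t,qt)$, with $t>0$ and $1<q<1+1/n$. Let $\omega$ be a smooth increasing diffeomorphism of the line with $\omega(x)>x$ on $I$ and $\omega(x)=x$ elsewhere. The map
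\[
\Phi F(x):=\big[SF(\omega(x))\big]^{1/n}
\]
takes cdf's on $[0,\infty)$ to cdf's on $[0,\infty)$, preserves order, and is weakly continuous.

For $x\ge0$ let $F_0(x)=1-e^{-x/t}$ and $U(x)=\min\{x/t,1\}$, so that $F_0\le U$. We have $\Phi F_0=F_0\circ\omega\ge F_0$. Comparing $U$ with $x/t$ and with 1 gives $SU\le U^n$, whence $\Phi U\le U\circ\omega=U$. The iterates $\Phi^kF_0$ therefore increase and converge weakly to a cdf $F$ with $F_0\le F\le U$ and
\[
F^n=(SF)\circ\omega .
\]
This gives (\ref{id}) for $x\notin I$. If $F$ were exponential, it would give $F=F\circ\omega$, which is false on $I$.

By Theorem 2 with $T=t$, the cdf $F$ is continuously differentiable near zero. Suppose that it is Lipschitz on $[0,a]$. The inequality $M_m+X_n/n\le(1+1/n)a$ implies $M_m\le a$ or $X_n\le a$, and on these ranges the respective variables have bounded densities. So $SF$ is Lipschitz on $[0,(1+1/n)a]$. Since $\omega(x)\le qx$ for $x\ge0$ and $F(a)>0$, the cdf $F$ is Lipschitz on $[0,(1+1/n)a/q]$. Repeating this step shows that $F$ has a locally bounded density. Then $SF$ is continuously differentiable, and hence so is $F$. \hfill$\Box$

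\end{document}
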